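# Cones of Positive Polynomials with a Given Newton Polygon and Their Exact Relaxations

Claude

*Autonomous unpublished manuscript*

**Summary.** Hildebrand's hierarchy tightens the sums of squares (SOS) relaxation of a cone of positive polynomials by monomial substitutions. We determine when it is exact at a finite step, for supports consisting of all lattice points of $2Q$, where $Q$ is a lattice polygon. Besides the classical cases, in which $Q$ has no interior lattice point, there is exactly one case up to lattice equivalence: the Newton triangle of the Motzkin polynomial, with all ten coefficients free. Exactly two further polygons give a semidefinite representable cone. For all remaining polygons no semidefinite representation exists. For smooth lattice polytopes of any dimension, the cone is semidefinite representable only if the standard SOS relaxation is already exact.

## 1 Introduction

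A positive (that is, nowhere negative) polynomial which is not a sum of squares may become one when its variables are replaced by monomials. Hildebrand [1] built a hierarchy of semidefinite relaxations on this effect. He showed that one of its members describes exactly the positive polynomials in the four monomials of the Motzkin polynomial $x^4y^2+x^2y^4+1-3x^2y^2$. No fixed denominator achieves this. We ask how far this example can be extended.

Let $Q$ be a lattice polygon, and let $\mathcal P_{2Q}$ be the cone of positive polynomials with exponents in $2Q$. Blekherman, Smith and Velasco [2] characterized the polytopes for which the standard SOS relaxation is exact. In the plane these are the polygons without interior lattice points. Substitutions are known to succeed for polynomials derived from the arithmetic-geometric inequality, and to fail for the Horn form in five variables [3, 4]. Scheiderer [5] proved that the cone of all positive forms of a given degree is semidefinite representable only in Hilbert's cases, which rules out all polygons containing a sufficiently large triangle. Bodirsky, Kummer and Thom [6] derived further non-representable cones from the failure of power substitutions. These results do not decide the case of small polygons with interior lattice points.

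We settle the question for all polygons. Three of them are exceptional:
$$Q_1=\operatorname{conv}\{(0,0),(2,1),(1,2)\},\quad Q_2=\operatorname{conv}\{(\pm1,0),(0,\pm1)\},\quad Q_3=\operatorname{conv}\{(0,\pm1),(2,0)\}.$$
For the Motzkin triangle $Q_1$, the $10\times10$ relaxation of [1] is exact on the whole ten-dimensional cone, of which [1] treats a four-dimensional section. The cones of $Q_2$ and $Q_3$ are represented by two $9\times9$ blocks each, but no member of the hierarchy is exact for them. Up to lattice equivalence, every other polygon with an interior lattice point gives a cone without any semidefinite representation. Thus no semidefinite method can improve on the hierarchy by more than two polygons. We do not classify supports that omit lattice points, or non-smooth polytopes of higher dimension.

Sect. 2 fixes notation. In Sect. 3 we show that the non-exceptional polygons with interior lattice points carry a curve with a cusp. Sect. 4 constructs the exact relaxations, and Sect. 5 proves the obstructions. Sect. 6 assembles the classification and extends it to smooth polytopes. Sect. 7 gives an example.

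## 2 Notation

We work with real Laurent polynomials and call them *positive* if they are nonnegative on the torus $(\mathbf R^*)^n$. For a lattice polytope $Q\subset\mathbf R^n$, let $\mathcal L_Q$ be the span of the monomials with exponents in $Q\cap\mathbf Z^n$, and let $\mathcal P_{2Q}\subset\mathcal L_{2Q}$ be the cone of positive elements. A *polygon* is two-dimensional. Two polytopes are *equivalent* if an affine automorphism of $\mathbf Z^n$ maps one onto the other. All properties studied below are invariant under equivalence.

A set is *semidefinite representable* if it is a linear image of an affine section of the cone $\mathcal S_+(N)$ of positive semidefinite matrices, for some $N$. This property passes from $\mathcal P_{2Q}$ to $\mathcal P_{2Q'}$ for every lattice polytope $Q'\subset Q$.

We use the following classical facts.

- **(F1)** The Newton polytope $N(p)$ of a positive polynomial has even vertices. If $p=\sum q_i^2$, then $2N(q_i)\subset N(p)$ [7].
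- **(F2)** A positive polynomial is SOS if it has two variables and degree at most 4 [8], or if it has degree at most 2 jointly in all variables but one [9].
- **(F3)** A lattice polygon without interior lattice points is equivalent to $\operatorname{conv}\{(0,0),(2,0),(0,2)\}$ or to a subset of $\mathbf R\times[0,1]$. A lattice polygon with exactly four lattice points, one of them interior, is equivalent to $Q_1$ [10].

By (F2) and (F3), the standard relaxation is exact for polygons without interior lattice points.

We recall the hierarchy of [1] for $\mathcal A=2Q\cap\mathbf Z^n$. Let $\alpha\mapsto\alpha'$ be a bijection onto a set $\mathcal A'\subset\mathbf N^{n'}$ which extends to an isomorphism of the generated affine lattices and matches their even points. The associated relaxation consists of all $\sum c_\alpha x^\alpha$ for which $\sum c_\alpha x^{\alpha'}$ is SOS. The other members of the hierarchy restrict the monomials allowed in the squares and are contained in these. All members are semidefinite representable subcones of $\mathcal P_{2Q}$. A member is *exact* if it equals $\mathcal P_{2Q}$.

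**Lemma 1.** *Let $Q$ be a lattice polygon. If the hierarchy has an exact member, then there is an odd $k\geq1$ such that $p(x^k,y^k)$ is SOS for all $p\in\mathcal P_{2Q}$.*

*Proof.* The set $\mathcal A$ affinely generates $\mathbf Z^2$. Hence $\alpha'=\alpha M+w$, where $w$ is even and the integer $2\times n'$ matrix $M$ has rank 2 modulo 2. Choose a $2\times2$ submatrix $M_0$ with odd determinant $\pm k$. In an SOS decomposition, divide by $x^w$, set the other $n'-2$ variables equal to 1, and apply the integer matrix $kM_0^{-1}$ to the exponents. ∎

## 3 Lattice polygons and cusps

A function has a *cusp* at a point of the plane if it vanishes there together with its gradient, its Hessian has rank one, and its cubic Taylor term is nonzero on the kernel of the Hessian. We say that $Q$ *admits a cusp* if some $g\in\mathcal L_Q$ has a cusp at $(1,1)$. Cusps are preserved by local changes of coordinates and by multiplication with nonvanishing functions, so this property is invariant under equivalence. We call the line $\mathbf R\times\{r\}$ *row $r$*.

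**Lemma 2.** *Suppose $Q$ contains $(0,0)$, $(2,0)$ and a lattice point $(a,h)$ with $h\geq1$. Then $Q$ has a lattice point in row 1. If $h\geq2$, it also has one in row 2.*

*Proof.* For $r\le h$, the triangle spanned by the three points meets row $r$ in the interval $[ra/h,\ (ra+2(h-r))/h]$. This interval contains $2(h-r)+1$ consecutive multiples of $1/h$. It therefore contains an integer if $h\geq2r-1$, and it obviously does if $h=r$. ∎

**Proposition 1.** *A lattice polygon $Q$ with an interior lattice point is equivalent to one of $Q_1,Q_2,Q_3$, or it admits a cusp.*

*Proof.* By (F3) we may assume that $Q$ has at least five lattice points. Two of them are congruent modulo 2, so $Q$ contains three consecutive lattice points of a line.

We first show that this line can be chosen to have points of $Q$ on both sides. Place the three points at $(0,0),(1,0),(2,0)$, and suppose that $Q$ lies in the upper half-plane. Since $Q$ has an interior lattice point, it has a vertex in a row $h\geq2$, and hence a lattice point $(a,2)$. If $a$ is odd, take the line through $(1,0)$ and $(a,2)$. If $a$ is even, the triangle with vertices $(0,0),(2,0),(a,2)$ has three lattice points on each edge and none in its interior. It differs from $Q$, so one of its edge lines has the required property.

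By Lemma 2 and a shear, we may now assume that $Q$ contains
$$R_j=\operatorname{conv}\{(0,0),(2,0),(0,1),(j,-1)\}$$
for some integer $j$. For $\phi(x)\in\mathcal L_Q$ supported in row 0, we have near $(1,1)$
$$y+x^jy^{-1}-\phi(x)=y^{-1}\bigl(y-x^{j/2}\bigr)^2+\bigl(2x^{j/2}-\phi(x)\bigr).$$
This function has a cusp if $2x^{j/2}-\phi(x)$ vanishes to order exactly 3 at $x=1$. That can be arranged in the following cases.

- If $j\notin\{0,2,4\}$, take for $\phi$ the quadratic Taylor polynomial of $2x^{j/2}$.
- If $Q$ has two lattice points in row $1$ or in row $-1$, we can choose $j$ odd.
- If $Q$ has four lattice points in row 0, the 3-jet of $\phi$ can be prescribed freely.

Suppose that none of these cases occurs. The map $(i,h)\mapsto(2-i-2h,h)$ takes $R_4$ to $R_0$, so we may assume $j\in\{0,2\}$. We have $R_0=Q_3$, and $R_2$ is equivalent to $Q_2$.

If $Q\neq R_j$, then $Q$ has a lattice point in a row $h$ with $|h|\geq2$. Using the symmetry $(i,h)\mapsto(i+jh,-h)$ of $R_j$ and Lemma 2, we may assume $(a,2)\in Q$ for an integer $a$. Row 1 of $Q$ then contains $[a/2,a/2+1]$. Its only lattice point is $(0,1)$, so $a=-1$ and $y^2/x\in\mathcal L_Q$.

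For $j=2$, the polynomial $(x-1)^2+(x-y)^3/(xy)\in\mathcal L_Q$ has a cusp. For $j=0$, take
$$g=2(x-1)^2+2(y-1)^2/y-(x-y)^2/x\in\mathcal L_Q .$$
With $x=1+s$ and $y=1+t$, its quadratic term is $(s+t)^2$. Its cubic term $s(s-t)^2-2t^3$ equals 6 at $(1,-1)$, so $g$ has a cusp. ∎

## 4 Exact relaxations

To $p\in\mathcal L_{2Q}$ we associate the following ordinary polynomials in $a,b$:
$$\begin{aligned}
Q=Q_1:&\qquad F=p(a^2/b,\ b^2/a),\\
Q=Q_2:&\qquad F_\pm=a^2b^2\,p(ab,\ \pm a/b),\\
Q=Q_3:&\qquad F_\pm=b^4\,p(a/b,\ \pm b^2).
\end{aligned}\tag{1}$$
The first substitution is the one used in [1, Sect. 6].

**Theorem 1.** *Let $Q\in\{Q_1,Q_2,Q_3\}$. A polynomial $p\in\mathcal L_{2Q}$ is positive if and only if the polynomials associated to it in (1) are SOS.*

By (F1), the Gram matrices have size 10 for $Q_1$ and size 9 for $Q_2,Q_3$. The proof bounds the real zeros by the genus formula, as was done for ternary forms in [9, 11]. The additional point is that the substitution multiplies the singularities of the zero curve.

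*Proof.* In each case the images of the substitutions cover the real torus, so the condition is sufficient. For the converse we may assume that $p$ spans an extreme ray of the closed pointed cone $\mathcal P_{2Q}$.

Suppose the coefficient of $p$ at some vertex of $2Q$ vanishes. By (F1), $N(p)=2Q'$ for a proper lattice subpolytope $Q'$ of $Q$. For each of the three polygons, every such $Q'$ lies in a strip of lattice width one. Hence $p$ is SOS by (F2), and so are the polynomials (1).

Assume from now on that all vertex coefficients are nonzero, and let $F$ be any of the polynomials (1). It is positive. We distinguish two cases.

*Case 1: $F$ is reducible over $\mathbf C$.* If $F$ is irreducible over $\mathbf R$, then $F=H\bar H$ for a complex polynomial $H$, and $F$ is a sum of two squares. Otherwise factor $F$ over $\mathbf R$. The irreducible factors that change sign occur with even multiplicity. Thus $F$ is a square times a product of positive proper factors. Each such factor has even total degree and even degree in each variable. Therefore:

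- for $Q_1$ it has degree at most 4, since $F$ is a sextic;
- for $Q_2$ it has degree at most 2 in $a$ or in $b$, since $F$ has bidegree $(4,4)$;
- for $Q_3$ it has degree at most 2 in $a$, since $F$ is a quartic in $a$ with constant leading coefficient.

By (F2) each of these factors is SOS, and hence so is $F$.

*Case 2: $F$ is irreducible over $\mathbf C$.* We show that this is impossible. Let $X$ be the projective toric surface of $Q$, with the line bundle $L$ whose space of real sections is $\mathcal L_Q$. As a section of $L^2$, the polynomial $p$ defines a curve $C\subset X$. This curve avoids the torus-fixed points, so it lies in the smooth part of $X$.

The substitution extends to a morphism $\pi:Y\to X$ of toric surfaces. Over $\mathbf C$ it is the quotient by a cyclic group of order $e$:

| $Q$ | $Y$ | generator | $e$ | curve $\pi^{-1}(C)$ | $p_a$ | $\dim\mathcal L_Q$ |
|---|---|---|---|---|---|---|
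| $Q_1$ | $\mathbf P^2$ | $(\omega a,\omega^2b)$ | 3 | sextic | 10 | 4 |
| $Q_2$ | $\mathbf P^1\times\mathbf P^1$ | $(-a,-b)$ | 2 | bidegree $(4,4)$ | 9 | 5 |
| $Q_3$ | $\mathbf P(2,1,1)$ | $(-a,-b)$ | 2 | weighted degree 8 | 9 | 5 |

Here $\omega$ is a primitive third root of unity and $p_a$ is the arithmetic genus of $\pi^{-1}(C)$. In the last two lines this curve is the intersection of a quadric and a quartic in $\mathbf P^3$.

In each line, the generator fixes only the torus-fixed points of $Y$. Hence $\pi$ is an unramified covering of degree $e$ near $C$. The curve $\pi^{-1}(C)$ has no component in the toric boundary, so it is reduced and irreducible by our assumption on $F$. The genus formula gives $e\sum_{z\in C}\delta_z\le p_a$, where $\delta_z$ is the delta invariant of $C$ at $z$. In all three cases it follows that
$$\sum_{z\in C}\delta_z\le\dim\mathcal L_Q-1\le4.\tag{2}$$

Let $z$ be a real point of $C$. After trivializing $L$ near $z$, we may regard $p$ as a nonnegative analytic function of two real variables. Its multiplicity at $z$ is even. Multiplicity at least 4 would give $\delta_z\geq6$, so the multiplicity is 2. Since $C$ is reduced and $p\geq0$, the splitting lemma provides real analytic coordinates in which
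$$p=u^2+v^{2r},\qquad r=\delta_z\geq1 .$$
In particular, $C$ has finitely many real points.

Membership in the ideal $(u,v^r)$ imposes $r$ linear conditions on a section of $L$. By (2), some nonzero $\ell\in\mathcal L_Q$ satisfies these conditions at all real points of $C$. The function $\ell^2/p$ is then bounded near each of them, and hence on the compact set $X(\mathbf R)$. Thus $p-\varepsilon\ell^2$ is positive for some $\varepsilon>0$. By extremality $p$ is a multiple of $\ell^2$, contradicting the irreducibility of $F$. ∎

## 5 Obstructions

Both obstructions below use a rescaling around a point. Assign positive integer weights $w_i$ to the coordinates of $\mathbf R^n$, and put $\rho_\tau(u)=(\tau^{w_1}u_1,\dots,\tau^{w_n}u_n)$. Let $U$ be a finite-dimensional space of real analytic functions on a connected neighbourhood of the origin. Denote by $U_0$ the span of the weighted homogeneous parts of lowest degree of its nonzero elements. This is a space of polynomials.

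**Lemma 3.** *Let $f_\nu$ be sums of squares of elements of $U$, and let $\tau_\nu\downarrow0$. If $f_\nu\circ\rho_{\tau_\nu}$ converges to a polynomial $f$ uniformly on the unit ball, then $f$ is a sum of squares of elements of $U_0$.*

*Proof.* Choose a basis $e_i$ of $U$ adapted to the filtration by weighted order of vanishing. The lowest parts $\bar e_i$, of degrees $d_i$, are then linearly independent. The functions $e_i^\nu=\tau_\nu^{-d_i}e_i\circ\rho_{\tau_\nu}$ converge to $\bar e_i$ uniformly on the ball.

Write $f_\nu\circ\rho_{\tau_\nu}=(e^\nu)^TC_\nu e^\nu$ with $C_\nu\succeq0$, and integrate over the ball. The $L^2$ Gram matrices of the $e_i^\nu$ converge to a positive definite matrix, so the $C_\nu$ are bounded. Any limit point $C\succeq0$ satisfies $f=\bar e^TC\bar e$. ∎

### 5.1 Arbitrary semidefinite representations

The next lemma is Scheiderer's criterion [5], in the formulation of Fawzi [12], combined with the torus action. Its use together with a rescaling also goes back to [5]. We include the short proof.

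**Lemma 4.** *If $\mathcal P_{2Q}$ is semidefinite representable, then there is a finite-dimensional space $U$ of analytic functions on a neighbourhood of $(1,\dots,1)$ such that, on this neighbourhood, every $p\in\mathcal P_{2Q}$ is a sum of squares of elements of $U$.*

*Proof.* Write $\mathcal P_{2Q}=\Phi(\mathcal S_+(N)\cap V)$ with $\Phi$ linear and $V$ an affine space. After passing to a face of $\mathcal S_+(N)$, we may assume that $V$ contains a positive definite matrix. By semidefinite duality, for each $z\in(\mathbf R^*)^n$ there are $B(z)\succeq0$ and $\beta(z)\geq0$ such that
$$\Phi(Z)(z)=\langle Z,B(z)\rangle+\beta(z)\qquad\text{for all }Z\in V.$$
We may choose $B$ and $\beta$ to be semialgebraic in $z$. For $Z\succeq0$ the right-hand side equals $\|Z^{1/2}B(z)^{1/2}\|_F^2+\beta(z)$. The entries of $B^{1/2}$ and the function $\beta^{1/2}$ are semialgebraic, hence analytic near some point $z_0$. The cone is invariant under rescaling of the variables, so we can move $z_0$ to $(1,\dots,1)$. ∎

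We now deform a cusp into an elliptic curve. Stengle [13] used this curve to construct a positive sextic which is not SOS.

**Theorem 2.** *If a lattice polygon $Q$ admits a cusp, then $\mathcal P_{2Q}$ is not semidefinite representable.*

*Proof.* Every lattice polygon contains a unimodular triangle, so we may assume $1,x,y\in\mathcal L_Q$. Let $g\in\mathcal L_Q$ have a cusp at $(1,1)$. After changing the sign of $g$ if necessary, we find affine coordinates $u,v$ centred at $(1,1)$, with weights 2 and 3, such that
$$g=v^2-u^3+(\text{terms of weighted degree}>6).$$
Since $u,v\in\mathcal L_Q$, the polynomial
$$p_\tau=(\tau^{-6}g-\tau^{-2}u)^2+(\tau^{-2}u+2)^2+\tau^{-6}v^2-1$$
lies in $\mathcal L_{2Q}$. We have $p_\tau\circ\rho_\tau=G_\tau^2+h$, where $h=(u+2)^2+v^2-1$ and $G_\tau$ converges to $G=v^2-u^3-u$ uniformly on compact sets as $\tau\downarrow0$.

The function $h$ is negative only in the unit disc around $(-2,0)$. On that disc $h\geq-1$ and $G\geq2$. Hence $p_\tau$ is positive for small $\tau$.

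Suppose that $\mathcal P_{2Q}$ is semidefinite representable. By Lemmas 3 and 4, $G^2+h=\sum q_i^2$ with polynomials $q_i$. Reduce modulo $G$ to obtain $q_i\equiv A_i(u)+vB_i(u)$. Comparing the parts free of $v$ gives
$$\sum A_i^2+(u^3+u)\sum B_i^2=(u+2)^2+u^3+u-1 .$$
Leading terms on the left cannot cancel, so $\deg A_i\le1$ and the $B_i$ are constant. The polynomial $h-\sum(A_i+vB_i)^2$ thus has degree at most 2. It is divisible by the cubic $G$, so it is zero. This contradicts $h(-2,0)=-1$. ∎

### 5.2 Members of the hierarchy

**Proposition 2.** *The hierarchy has no exact member for $Q_2$ or for $Q_3$.*

*Proof.* By Lemma 1 it suffices to find, for each odd $k$, a polynomial $p$ in the cone such that $p(x^k,y^k)$ is not SOS.

For $Q_2$ take
$$p=xy+(x+x^{-1}-y-y^{-1})^2 .$$
If $xy<0$, the square is at least $(|x|+|y|)^2$, so $p$ is positive. Suppose $p(x^k,y^k)=\|q(x,y)\|^2$ for a vector $q$ of Laurent polynomials. Then $\|q(s,s^{-1})\|^2=1$ and $\|q(s,s)\|^2=s^{2k}$. By (F1),
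$$q(s,s^{-1})=q(1,1),\qquad q(s,s)=s^kq(1,1).$$
Setting $s=-1$ gives $q(1,1)=0$, although $p(1,1)=1$.

For $Q_3$ and $\tau>0$ take
$$p_\tau=\bigl(y-\tau^{-2k}(x-1)^2\bigr)^2+y^{-1}+y^{-2}.$$
If $y<0$, then $p_\tau\geq y^2+y^{-1}+y^{-2}\geq0$, so $p_\tau$ is positive. Suppose $p_\tau(x^k,y^k)$ is SOS for all $\tau>0$. By (F1) the polynomials being squared lie in $\mathcal L_{kQ_3}$. Substitute $x=(1+s^k)^{1/k}$ and $y=(s/\tau)^2$, and multiply by $(s/\tau)^{4k}$. It follows that $1+(s/\tau)^{2k}$ is, on $|s|<1$, a sum of squares of elements of
$$U=\operatorname{span}\bigl\{s^{2(j+k)}(1+s^k)^{i/k}\ \big|\ (i,j)\in kQ_3\cap\mathbf Z^2\bigr\}.$$
By Lemma 3, $1+s^{2k}$ is a sum of squares of polynomials in $U_0$. One of these has degree $k$, so some element of $U$ vanishes to order exactly $k$.

However, $s^k$ does not occur in the Taylor series of any generator of $U$. If $j=-k$, then $i=0$ and the generator is 1. If $j>-k$, the exponents that occur are $2(j+k)+lk$ with $l\geq0$. These are even for $l=0$ and exceed $k$ for $l\geq1$. This is a contradiction. ∎

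## 6 Classification

**Theorem 3.** *Let $Q$ be a lattice polygon.*

*1) The hierarchy has an exact member for $\mathcal P_{2Q}$ if and only if $Q$ has no interior lattice point or is equivalent to $Q_1$.*

*2) The cone $\mathcal P_{2Q}$ is semidefinite representable if and only if $Q$ has no interior lattice point or is equivalent to one of $Q_1,Q_2,Q_3$.*

*Proof.* Polygons without interior lattice points were treated in Sect. 2. Assertion 2) then follows from Proposition 1 and Theorems 1 and 2. The substitution for $Q_1$ in (1) has the odd determinant 3, so it defines a member of the hierarchy, which is exact by Theorem 1. The remaining polygons are excluded by 2) and Proposition 2. ∎

Combining a power substitution with a fixed denominator does not enlarge the list in 1), by an argument of Reznick [14]. Suppose that $h\neq0$, that $k$ is odd, and that $h\cdot p(x^k,y^k)$ is SOS for all $p\in\mathcal P_{2Q}$. Then $h$ is positive, and the same property holds after rescaling the variables of $h$. In the limit we may replace $h$ by one of its vertex terms, which is a square by (F1).

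### 6.1 Higher dimensions

A full-dimensional lattice polytope is *smooth* if the primitive edge vectors at each vertex form a basis of $\mathbf Z^n$. None of $Q_1,Q_2,Q_3$ is smooth.

**Theorem 4.** *Let $Q\subset\mathbf R^n$ be a smooth lattice polytope. If $\mathcal P_{2Q}$ is semidefinite representable, in particular if the hierarchy has an exact member, then every $p\in\mathcal P_{2Q}$ is SOS.*

*Proof.* Faces of $Q$ are smooth, so by Theorem 3 no two-dimensional face has a lattice point in its relative interior. For $n\le2$ the claim follows from (F2) and (F3). Let $n\geq3$, and place an arbitrary vertex at the origin with edge vectors $e_1,\dots,e_n$.

Write $i\sim j$ if $i=j$ or if the face in the $(i,j)$-plane is $\operatorname{conv}\{0,e_i,e_j\}$. If $i\not\sim j$, this face either has a vertex off both axes, or by smoothness equals $\operatorname{conv}\{0,me_i,me_j\}$ with $m\geq2$. In both cases $e_i+e_j\in Q$.

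Suppose $j$ is related to some other index, and consider the face spanned by all $e_i$ with $i\sim j$. The neighbours of its vertex $e_j$ are $0$ and the other $e_i$, so this face is the unit simplex. In particular, $\sim$ is an equivalence relation.

Two configurations cannot occur.

- Suppose $1,2,3$ lie in different classes. Put $V=\operatorname{span}\{1,x_1,x_2,x_3,x_1x_2,x_1x_3,x_2x_3\}$ and $f=1+x_1^2x_2^2+x_1^2x_3^2+x_2^2x_3^2-4x_1x_2x_3$.
- Suppose $1,2$ lie in one class and $3,4$ in another. Let $V$ be spanned by the products of $1,x_1,x_2$ with $1,x_3,x_4$, and let $f$ be the dehomogenization of Choi's biquadratic form.

In both cases $f$ is positive, is not SOS [15], and is a linear combination of products of two elements of $V$. The space $V\subset\mathcal L_Q$ is invariant under $x_i\mapsto(x_i-1)/\tau$. Applying this substitution to $f$ therefore gives elements of $\mathcal P_{2Q}$ for all $\tau>0$. Lemmas 3 and 4 would then make $f$ SOS.

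Hence some class has at least $n-1$ elements. We have shown that every vertex of $Q$ lies on a facet which is a unimodular simplex.

Let $\operatorname{conv}\{0,e_1,\dots,e_{n-1}\}$ be such a facet. The other facet through $e_1,\dots,e_{n-1}$ is given by an inequality $x_1+\dots+x_{n-1}\le1+cx_n$. Suppose $c>0$. Smoothness at $e_i$ shows that $c$ is an integer and that $(1+c)e_i+e_n\in Q$ for all $i<n$. The point $e_i+e_n$ is not interior to the face in the $(i,n)$-plane, so the line $x_n=1$ supports that face. Thus $e_n$ is a vertex of $Q$ with $n-1\geq2$ edges of lattice length at least 2. No facet through it is a unimodular simplex, a contradiction.

Therefore $c\le0$. Every $p\in\mathcal P_{2Q}$ then has degree at most 2 in $x_1,\dots,x_{n-1}$, and (F2) applies. ∎

## 7 Example

We exhibit polynomials that are certified by Theorem 1, but not by any sum of squares and positive circuit polynomials (the polynomials arising from the arithmetic-geometric inequality). Put $X=x^2y$, $Y=xy^2$, $W=xy$, and
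$$p_\lambda=X^2+Y^2+1+(\lambda^3-3\lambda)(XY+X+Y)+3\lambda(1-\lambda)W(X+Y+1)-3(1-3\lambda^2+\lambda^3)W^2 .$$
Then $p_\lambda\in\mathcal L_{2Q_1}$, and $p_0$ is the Motzkin polynomial. With $A=a^2+\lambda b$, $B=b^2+\lambda a$ and $C=1+\lambda ab$, substitution (1) gives
$$F=A^3+B^3+C^3-3ABC=\tfrac12(A+B+C)\bigl[(A-B)^2+(B-C)^2+(C-A)^2\bigr].$$
For $-1\le\lambda\le2$ the quadratic $A+B+C$ is positive, so $F$ is SOS.

Now let $\lambda\in(-1,2)\setminus\{0,1\}$ and $\mu=\lambda-1$. The polynomial $F$ vanishes at the four points $(a,b)=(1,1),(\mu,1),(1,\mu),(1/\mu,1/\mu)$. The corresponding vectors $(X,Y,1,W)$ are proportional to
$$(1,1,1,1),\quad(\mu^3,1,1,\mu),\quad(1,\mu^3,1,\mu),\quad(1,1,\mu^3,\mu).$$
They are linearly independent, since $\mu\neq1,-2$. Hence no nonzero element of $\mathcal L_{Q_1}$ vanishes at all four zeros of $p_\lambda$.

The zeros of a nonzero positive circuit polynomial have their points $(\log|x|,\log|y|)$ on a line, by the equality case of the arithmetic-geometric inequality. These four zeros do not. Thus $p_\lambda$ is not a sum of squares and positive circuit polynomials, although it lies in the $10\times10$ relaxation of Theorem 1.

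## References

1. Hildebrand R (2010) Abstract cones of positive polynomials and their sums of squares relaxations. In: Diehl M et al (eds) Recent Advances in Optimization and its Applications in Engineering. Springer, Berlin Heidelberg
2. Blekherman G, Smith G G, Velasco M (2016) J Amer Math Soc 29:893–913
3. Reznick B (1989) Math Ann 283:431–464
4. Powers V, Reznick B (2019) A note on mediated simplices. arXiv:1909.11008
5. Scheiderer C (2018) SIAM J Appl Algebra Geom 2:26–44
6. Bodirsky M, Kummer M, Thom A (2022) Spectrahedral shadows and completely positive maps on real closed fields. arXiv preprint
7. Reznick B (1978) Duke Math J 45:363–374
8. Hilbert D (1888) Math Ann 32:342–350
9. Choi M D, Lam T Y, Reznick B (1980) Math Z 171:1–26
10. Rabinowitz S (1989) Ars Combin 28:83–96
11. Blekherman G, Kozhasov K, Reznick B (2024) On odd powers of nonnegative polynomials that are not sums of squares. arXiv:2407.21779
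12. Fawzi H (2021) Comm Math Phys 386:1319–1335
13. Stengle G (1979) Math Ann 246:33–39
14. Reznick B (2005) Proc Amer Math Soc 133:2829–2834
15. Choi M D, Lam T Y (1977) Math Ann 231:1–18
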